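# Sharp Stability and Fidelity Rates for Gaussian-Smoothed Saliency Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based saliency maps can change noticeably when a neural network is retrained on slightly different data, and Smooth-Grad is a common way to damp this effect. Ye and Farnia (2025) proved that a normalized Smooth-Grad map with noise level $\sigma$ has stability error $O(\sigma^{-\gamma}T^{1-\gamma}/n)$ after $T$ steps of SGD on $n$ samples, where $\gamma\in(0,1)$ depends on the step sizes and the smoothness of the loss. We determine the exact worst-case order of this error, jointly in $n$, $T$, $\sigma$, the input dimension $m$, the input norm and the curvature of the activation, with or without normalization. For smooth activations and inputs normalized to the unit ball, the factor $\sigma^{-\gamma}$ improves to $\min\{1,1/(\sigma\sqrt m)\}$, a gain polynomial in $m$ at every noise level. We also improve the fidelity bound from $\sigma\sqrt m$ to the optimal order $\min\{1,\sigma+\sigma^2\sqrt m\}$. Finally, we show that re-centering the noisy hidden features makes both errors dimension-free without any normalization.

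## 1 INTRODUCTION

Deep classifiers are increasingly used to learn about the phenomena that generate their data. Saliency maps serve this purpose by scoring the input features behind a prediction. Simple-Grad (Simonyan et al., 2013) uses the input gradient of a logit, and Smooth-Grad (Smilkov et al., 2017) averages this gradient over Gaussian perturbations of the input.

However, a map supports conclusions about the data only if it survives a change of the training sample, and in practice it often does not (Arun et al., 2021; Woerl et al., 2023). Ye and Farnia (2025) studied this problem through algorithmic stability. They proved a stability bound for Smooth-Grad that decreases in $\sigma$, and a bound on its distance from Simple-Grad, the fidelity error, that increases in $\sigma$. Both results are upper bounds. They also concern different maps: the stability theorem normalizes the noisy input to norm at most $C$, and the fidelity bound does not.

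In this work, we find the worst-case order of both errors for networks of fixed depth and bounded spectral norms. Table 1 lists four cases of the stability result.

**Table 1.** The factor multiplying $T^{1-\gamma}/n$ in the stability bound, for depth at least three. The last column is optimal until the bound reaches the trivial caps in Theorem 2.

| Smooth-Grad | Activation | Ye and Farnia (2025) | This work |
|---|---|---|---|
| normalized, $C=1$ | 1-smooth | $\sigma^{-\gamma}$ | $\min\{1,\frac1{\sigma\sqrt m}\}$ |
| normalized | Lipschitz | $(C/\sigma)^\gamma$ | $(C/\sigma)^\gamma\min\{1,\frac C{\sigma\sqrt m}\}^{1-\gamma}$ |
| standard, $C=1$ | 1-smooth | not covered | $(1+\sqrt m\min\{1,\sigma^2\})^\gamma$ |
| standard | Lipschitz | not covered | $(C/\sigma+\sqrt m)^\gamma$ |

The analysis separates two effects of noise on a hidden layer. The features fluctuate around their mean, by $O(\sigma)$ in any fixed direction. The mean itself drifts, by $O(\sqrt m\min\{\sigma,\sigma^2\})$ for smooth activations. Only the drift makes the errors grow with the dimension, and it can be subtracted. Our contributions are:

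- Proving a stability bound that strengthens the Smooth-Grad theorem of Ye and Farnia under the same assumptions and extends it to standard Smooth-Grad.
- Constructing SGD-trained networks that attain this bound at every noise level, sample size and training time.
- Determining the worst-case fidelity error, and showing that no uniformly faithful map has a better worst-case stability rate than Simple-Grad.
- Introducing a centered Smooth-Grad map with dimension-free stability and fidelity errors.

## 2 RELATED WORK

**Stability of Interpretation Maps.** The closest work is Ye and Farnia (2025). We adopt their definitions and their use of Stein's identity with the Cauchy–Schwarz inequality. We know of no later improvement of their bounds. Gong et al. (2024) show that grouping pixels does not increase the stability error. Dombrowski et al. (2019) and Bhusal et al. (2026) relate curvature to the sensitivity of explanations to input perturbations. Meyer et al. (2023) use curvature to bound the change of gradient explanations under retraining.

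**Stability of SGD.** The framework is due to Bousquet and Elisseeff (2002), and the rate $T^{1-\gamma}/n$ to Hardt et al. (2016). Zhang et al. (2021) obtain lower bounds by letting negative curvature amplify the effect of one sample, an idea we also use. They further state an upper bound of order $T^q\log n/n^{1+q}$ for $T>n$, where $q=1/\gamma-1$. That rate cannot hold in our setting: at $T=2n$ it is below the lower bound of Proposition 4.

**Bias of Gaussian Smoothing.** Nesterov and Spokoiny (2017) bound the bias of smoothed gradients for general functions. Direct estimates give $O(\sigma\sqrt m)$ for Lipschitz gradients and $O(\sigma^2m)$ for Lipschitz Hessians (Jin et al., 2018). Our bound uses the layered structure of the network and needs no third derivatives.

## 3 PRELIMINARIES

### 3.1 Networks and Training

Inputs lie in a set $\mathcal X\subset\{x\in\mathbb R^m:\|x\|\le C\}$ with $m\ge3$. For $k\ge2$, the network is
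$$f_W(u)=W_k\phi(W_{k-1}\cdots\phi(W_1u)),$$
where $\phi$ is 1-Lipschitz and $\phi(0)=0$. We say that $\phi$ has *curvature at most* $\rho$ if $\phi'$ is $\rho$-Lipschitz. The value $\rho=\infty$ imposes no condition and covers ReLU.

The weights lie in a closed convex set $\Omega\subset\{W:\|W_i\|\le B_i\text{ for all }i\}$. Given a training set $S=\{(x_i,y_i)\}_{i=1}^n$ and a data-independent initialization in $\Omega$, SGD runs
$$W^{(t)}=\operatorname{Proj}_\Omega\big(W^{(t-1)}-\alpha_t\nabla\ell(W^{(t-1)},x_{i_t},y_{i_t})\big),\qquad 0\le\alpha_t\le c/t,$$
with independent uniform indices $i_t$, and returns $A(S)=W^{(T)}$. This includes unprojected SGD whose iterates stay in $\Omega$. Gradients are taken within the affine hull of $\Omega$, so weights may be frozen or shared.

### 3.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Euclidean norm of all entries, and $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. As in Ye and Farnia, let
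$$\Delta_{i,0}=\prod_{j\le i}B_j,\qquad \Delta_{i,1}=\sum_{j\le i}\frac{\Delta_{i,0}}{B_j}.$$
Thus $\Delta_{0,0}=1$, $\Delta_{0,1}=0$ and $\Delta_{i,1}=\Delta_{i-1,0}+B_i\Delta_{i-1,1}$. For $\eta>0$, put
$$\theta(\eta)=\min\Big\{1,\ \frac{\rho\eta}2\sum_{j=1}^{k-2}\Delta_{j,0}\Big\}\ \text{ if }k\ge3,\qquad\theta(\eta)=0\ \text{ if }k=2.$$

### 3.3 Saliency Maps

**Simple-Grad** is the map $\nabla_xf_W(x)_y$.

**Smooth-Grad.** For $R\in[C,\infty]$, let $\Pi_R$ be the projection onto the ball of radius $R$, and define
$$\operatorname{SG}^{\sigma,R}_W(x,y)=\nabla_x\,\mathbb E_{z\sim N(0,\sigma^2I)}\big[f_W(\Pi_R(x+z))_y\big].$$
The choice $R=\infty$ is standard Smooth-Grad. The choice $R=C$ is the normalized map of Ye and Farnia. They describe the normalization in words, and their use of Stein's identity requires differentiating through it, as we do here.

## 4 ALGORITHMIC STABILITY OF SMOOTHED SALIENCY MAPS

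For a saliency map $\operatorname{Sal}$ and a data distribution $\mathcal D$, let $\overline{\operatorname{Sal}}=\mathbb E_{S\sim\mathcal D^n,A}\operatorname{Sal}_{A(S)}$ and $\ell'(W,x,y)=\|\operatorname{Sal}_W(x,y)-\overline{\operatorname{Sal}}(x,y)\|$. The stability error is
$$\epsilon_{\rm stability}(\operatorname{Sal})=\sup_{S,S',x,y}\mathbb E_A\big[\ell'(A(S),x,y)-\ell'(A(S'),x,y)\big],$$
where $S$ and $S'$ differ in one sample. It bounds the expected generalization gap of $\ell'$ (Ye and Farnia, 2025, Theorem 2). We keep their assumption on the training loss.

**Assumption 1.** For all $x\in\mathcal X$ and all $y$, the function $\ell(\cdot,x,y)$ is $L$-Lipschitz and $\beta$-smooth on $\Omega$ with respect to $\|\cdot\|_F$.

Their noisy SGD is covered by taking $\ell$ to be the loss averaged over weight noise. Set
$$q=\beta c,\qquad\gamma=\frac1{1+q},\qquad \operatorname{Rate}(K)=\min\Big\{1,\ \frac Tn,\ \frac{K^\gamma T^{1-\gamma}}n\Big\}.$$
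The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $k$, the $B_i$, $q$ and $cL$.

Theorem 6 of Ye and Farnia bounds the stability error of $\operatorname{SG}^{\sigma,C}$ by
$$U_{\rm YF}=\frac{1+1/q}{n-1}\Big(\frac{2cL\,C\Delta_{k,1}}\sigma\Big)^\gamma(2\Delta_{k,0}T)^{1-\gamma}.$$
Their statement prints the prefactor as $1+q$, which is at least $1+1/q$ when $q\ge1$. We use $1+1/q$ because it is the value their proof yields.

### 4.1 Stability of Smooth-Grad

The rate depends on three quantities:
$$s=\min\Big\{1,\frac R{\sigma\sqrt{m-2}}\Big\},\qquad\tau=\min\{1,\rho s\sigma\},\qquad K=1+\frac{\tau C}\sigma+\mathbf 1_{\{k\ge3\}}\,\tau^2\sqrt m.$$
Here $s$ is the factor by which normalization shrinks the map, and $\tau$ measures how much of the nonlinearity the noise reaches. The number $K$ is the sensitivity of the map to the weights, relative to its size.

**Theorem 2.** *Suppose Assumption 1 holds. For $\sigma>0$ and $R\in[C,\infty]$, define*
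$$H=\min\big\{R,\ s\big(C+2\sigma+\sigma\sqrt m\,\theta(s\sigma)\big)\big\},\qquad M'=2s\Delta_{k,0},$$
$$L'=\min\Big\{\frac{\Delta_{k,1}H}\sigma,\ \ s\Big(\Delta_{k,1}+\rho H\Delta_{k,0}\sum_{i<k}\Delta_{i,1}\Big)\Big\}.$$
*Then, for all layer widths,*
$$\epsilon_{\rm stability}(\operatorname{SG}^{\sigma,R})\le\min\Big\{M',\ \frac{M'T}n,\ \frac{1+1/q}n(2cLL')^\gamma(M'T)^{1-\gamma}\Big\}.\tag{1}$$
*In particular:*

*(a) $\epsilon_{\rm stability}(\operatorname{SG}^{\sigma,C})\le s^{1-\gamma}\,U_{\rm YF}$.*

*(b) $\epsilon_{\rm stability}(\operatorname{SG}^{\sigma,R})\lesssim s\operatorname{Rate}(K)$.*

*Proof.* See Appendix A.2. ∎

Part (a) has no hidden constants, so (1) is never worse than $U_{\rm YF}$. For smooth activations the gain is larger. If $R=C=\rho=1$, then $K\le4$, and the ratio of (1) to $U_{\rm YF}$ is $O(s\sigma^\gamma)$. This is $O(m^{-\gamma/2})$ for every $\sigma$, and $O(m^{-1/2})$ at $\sigma=1$.

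The same proof gives $\epsilon_{\rm stability}(\text{Simple-Grad})\lesssim\operatorname{Rate}(1+\rho C)$ for $\rho<\infty$, which agrees with Theorem 5 of Ye and Farnia when $\rho=1$.

### 4.2 Matching Lower Bounds

A single learning problem attains Theorem 2(b) for all $n,T,\sigma,R$ at once.

**Theorem 3.** *Fix $k\ge2$ and $q>0$. There are constants $L,\beta,c$, depending only on $k$ and $q$, with $\beta c=q$ and the following property. For all $m\ge3$, $C\ge1$ and $\rho\in(0,\infty]$, there is a learning problem satisfying Assumption 1, with $B_i=2$, curvature at most $\rho$, and a loss that is a 1-Lipschitz linear function of the logits, on which SGD with $\alpha_t=c/t$ satisfies*
$$\epsilon_{\rm stability}(\operatorname{SG}^{\sigma,R})\gtrsim s\operatorname{Rate}(K)\qquad\text{for all }n,T\ge1,\ \sigma>0,\ R\in[C,\infty].$$

*Proof.* See Appendix A.3. ∎

To keep $L$ and $\beta$ fixed while $\rho$ and $C$ vary, the construction uses frozen and shared weights, a finite input set, and a loss that reads one logit. In the basic case $k=2$, $C=\rho=1$, where $K\le2$, none of these devices is needed.

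**Proposition 4.** *Let $k=2$ and $B_1=B_2=C=1$. Let $\mathcal X$ be the whole unit ball and let $\Omega$ contain all weights satisfying the norm bounds. There is a linear network with loss $-f_W(x)_y$, $L=\sqrt2$ and $\beta=1$, together with an initialization and a data distribution, such that SGD with $\alpha_t=q/t$ satisfies $\epsilon_{\rm stability}(\operatorname{SG}^{\sigma,R})\gtrsim s\operatorname{Rate}(1)$ for all $n,T,\sigma,R$.*

*Proof.* See Appendix A.4. ∎

The worst-case stability error therefore has exact order $s\operatorname{Rate}(K)$. This has three consequences.

First, the error of the normalized map vanishes as $\sigma\to\infty$ only because the map itself shrinks by the factor $s$. The worst-case error of standard Smooth-Grad does not vanish.

Second, smoothing improves the exponent of $T$ for sharply curved activations. If $\rho C\ge T$, the worst-case error of Simple-Grad has order $\min\{1,T/n\}$, by Corollary 6 below. Standard Smooth-Grad has error $O((C/\sigma+\sqrt m)^\gamma T^{1-\gamma}/n)$ for every $\rho$. For $k\ge3$, this benefit saturates at $\sigma\approx C/\sqrt m$, the scale of a single input coordinate.

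Third, smoothing can hurt. For $k\ge3$ and $C=\rho=\sigma=1$, standard Smooth-Grad can be less stable than Simple-Grad by a factor of order $m^{\gamma/2}$ on the same problem.

### 4.3 Fidelity of Smooth-Grad

For $\rho<\infty$, the fidelity error is
$$\epsilon_{\rm fidelity}(\operatorname{Sal})=\sup_{S,x,y}\mathbb E_A\big\|\operatorname{Sal}_{A(S)}(x,y)-\nabla_xf_{A(S)}(x)_y\big\|.$$
Let $\Lambda=\Delta_{k,0}\sum_{i=1}^{k-1}\Delta_{i,0}$. For $\rho=1$, Proposition 7 of Ye and Farnia bounds the fidelity error of standard Smooth-Grad by $\Lambda\sigma\sqrt m$.

**Theorem 5.** *For $\rho<\infty$ and all $W\in\Omega$, $x$ and $y$,*
$$\big\|\operatorname{SG}^{\sigma,\infty}_W(x,y)-\nabla_xf_W(x)_y\big\|\le\rho\Lambda\sigma\min\big\{\sqrt m,\ 1+\sqrt m\,\theta(\sigma)\big\}.\tag{2}$$
*Moreover,*
$$\epsilon_{\rm fidelity}(\operatorname{SG}^{\sigma,\infty})\lesssim\min\big\{1,\ \rho\sigma+\mathbf 1_{\{k\ge3\}}\rho^2\sigma^2\sqrt m\big\},$$
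*and the network of Theorem 3, suitably initialized, attains this order for every $\sigma$.*

*Proof.* See Appendix A.5. ∎

For $\rho=1$, the map thus stays faithful whenever $\sigma\ll m^{-1/4}$, whereas the earlier bound required $\sigma\ll m^{-1/2}$.

For standard Smooth-Grad, $\rho\sigma\le1$ gives $K\ge1+\rho C$, while $\rho\sigma\ge1$ gives a worst-case fidelity error of constant order. So an improvement in the order of the worst-case stability error always costs a constant in fidelity. The same holds for every explanation method.

**Corollary 6.** *There is $\epsilon_0>0$, depending only on $k$ and $q$, with the following property. On the problem of Theorem 3 with $\rho<\infty$, every map satisfying $\|\operatorname{Sal}_W(x,y)-\nabla_xf_W(x)_y\|\le\epsilon_0$ for all $W\in\Omega$, $x\in\mathcal X$ and $y$ has $\epsilon_{\rm stability}(\operatorname{Sal})\gtrsim\operatorname{Rate}(1+\rho C)$.*

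*Proof.* See Appendix A.6. ∎

### 4.4 A Dimension-Free Smoothed Map

The $\sqrt m$ terms in $K$ and in Theorem 5 come from the drift of the hidden features. We remove it by a mean subtraction like that of batch normalization (Ioffe and Szegedy, 2015). Let $a_i(x)$ be the output of hidden layer $i$ at the clean input. For $z\sim N(0,\sigma^2I)$, define
$$\tilde a_0=x+z,\qquad\tilde h_i=W_i\tilde a_{i-1},\qquad\tilde a_i=\phi(\tilde h_i)-\mathbb E\,\phi(\tilde h_i)+a_i(x).$$
**Centered Smooth-Grad** is $\operatorname{CG}^\sigma_W(x,y)=\mathbb E[\nabla_z(\tilde h_k)_y]$. It equals standard Smooth-Grad when $k=2$, and Simple-Grad when the network is linear.

**Theorem 7.** *Under Assumption 1, the map $\operatorname{CG}^\sigma$ satisfies (1) with $s=1$ and $H=k(C+\sigma)$. Hence, at every depth,*
$$\epsilon_{\rm stability}(\operatorname{CG}^\sigma)\lesssim\operatorname{Rate}\big(1+C\min\{\rho,1/\sigma\}\big).$$
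*If $\rho<\infty$, then also $\epsilon_{\rm fidelity}(\operatorname{CG}^\sigma)\le\rho\Lambda\sigma$.*

*Proof.* See Appendix A.7. ∎

## 5 CONCLUSION

We determined the worst-case orders of the stability and fidelity errors of Smooth-Grad. Normalization improves stability by shrinking the map, and smoothing improves it by capping the effective curvature at $1/\sigma$. The drift of the hidden features adds a dimension-dependent cost to both errors, which centering removes. We do not claim optimality in the depth or the spectral norms. Our results concern worst cases and are compatible with the average improvements that Ye and Farnia measured on image data. An average-case theory and an empirical study of the centered map are left for future work.

## A Proofs

Write $a_0(u)=u$, $h_i=W_ia_{i-1}$, $a_i=\phi(h_i)$ and $D_i=\operatorname{diag}\phi'(h_i)$. Both $h_i$ and $a_i$ are $\Delta_{i,0}$-Lipschitz and vanish at $0$. For $z\sim N(0,\sigma^2I)$, let
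$$Y=x+z,\qquad\lambda=\min\{1,R/\|Y\|\},\qquad X=\Pi_R(Y)=\lambda Y.$$

We use two standard facts about a Lipschitz function $F:\mathbb R^m\to\mathbb R$. The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20) gives $\operatorname{Var}F(Y)\le\sigma^2\operatorname{Lip}(F)^2$. Stein's identity and Cauchy–Schwarz give
$$\nabla_x\mathbb EF(Y)=\sigma^{-2}\mathbb E[zF(Y)],\qquad\|\nabla_x\mathbb EF(Y)\|\le\sigma^{-1}\|F(Y)\|_{L^2}.\tag{3}$$

### A.1 Hidden Features under Gaussian Noise

**Lemma A.1.** *Let $0\le i\le k-2$, $\eta>0$ and $g\sim N(0,I_m)$. For every $u$ and every matrix $V$,*
$$\big\|V\big(a_i(u+\eta g)-a_i(u)\big)\big\|_{L^2}\le\|V\|_F\,\Delta_{i,0}\,\eta\,\big(1+\sqrt m\,\theta(\eta)\big).$$

*Proof.* Applying the Poincaré inequality to each row of $V$ gives
$$\big\|V\big(a_i(u+\eta g)-\mathbb Ea_i(u+\eta g)\big)\big\|_{L^2}\le\|V\|_F\Delta_{i,0}\eta.$$
It remains to show that the drift $d_i=\mathbb Ea_i(u+\eta g)-a_i(u)$ has norm at most $\Delta_{i,0}\eta\sqrt m\,\theta(\eta)$. We have $d_0=0$, and Lipschitz continuity gives $\|d_i\|\le\Delta_{i,0}\eta\sqrt m$. This settles the cases $k=2$ and $\rho=\infty$.

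Let $\rho<\infty$, and assume first that $\phi\in C^2$. Let $J$ be the Jacobian of $h_i$, with rows $J_l$. The coordinatewise Laplacian satisfies
$$\operatorname{Lap}a_i=D_iW_i\operatorname{Lap}a_{i-1}+\big(\phi''(h_{i,l})\|J_l\|^2\big)_l.$$
Since $J$ has $m$ columns,
$$\Big(\sum_l\|J_l\|^4\Big)^{1/2}\le\|J\|\,\|J\|_F\le\sqrt m\,\Delta_{i,0}^2.$$
By induction, $\|\operatorname{Lap}a_i\|\le\rho\sqrt m\,\Delta_{i,0}\sum_{j=1}^i\Delta_{j,0}$ everywhere. The heat equation gives
$$\|d_i\|=\Big\|\frac12\int_0^{\eta^2}\mathbb E\operatorname{Lap}a_i(u+\sqrt t\,g)\,dt\Big\|\le\Delta_{i,0}\eta\sqrt m\cdot\frac{\rho\eta}2\sum_{j=1}^i\Delta_{j,0}.$$
This argument does not use $\phi(0)=0$. It therefore applies to mollifications of a general $\phi$, which have the same Lipschitz and curvature bounds and converge to $\phi$ uniformly. ∎

**Lemma A.2.** *We have $\mathbb E\lambda^2\le s^2$. If $\|x\|\le C$ and $0\le i\le k-2$, then $\|Va_i(X)\|_{L^2}\le\|V\|_F\Delta_{i,0}H$ for every matrix $V$.*

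*Proof.* The noncentral chi-square variable $\|Y\|^2/\sigma^2$ is a mixture of the laws $\chi^2_{m+2j}$ with $j\ge0$, and $\mathbb E[1/\chi^2_d]=1/(d-2)$. Hence $\mathbb E\|Y\|^{-2}\le1/(\sigma^2(m-2))$, which proves the first claim.

By Jensen's inequality, $r:=\mathbb E\|Y\|\ge\sigma\sqrt{m-2}$. So $\bar s:=\min\{1,R/r\}\le s$. We claim that
$$\|X-\bar sY\|=\big|\min\{\|Y\|,R\}-\bar s\|Y\|\big|\le\bar s\,\big|\|Y\|-r\big|.$$
If $r\le R$, the middle expression is $(\|Y\|-R)_+$ and the claim is clear. If $r>R$, then $R=\bar sr$. In that case equality holds when $\|Y\|\ge R$, and otherwise $(1-\bar s)\|Y\|\le R-\bar s\|Y\|=\bar s(r-\|Y\|)$. The Poincaré inequality now yields $\|X-\bar sY\|_{L^2}\le\bar s\sigma$.

Decompose
$$a_i(X)=a_i(\bar sx)+[a_i(\bar sY)-a_i(\bar sx)]+[a_i(X)-a_i(\bar sY)].$$
After multiplication by $V$, the three terms have $L^2$ norms at most $\|V\|_F\Delta_{i,0}$ times $\bar sC$, $\bar s\sigma(1+\sqrt m\,\theta(\bar s\sigma))$ and $\bar s\sigma$, respectively. The middle bound is Lemma A.1. Since $\bar s\le s$ and $\theta$ is nondecreasing, this gives the second term in $H$. The first term follows from $\|X\|\le R$. ∎

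### A.2 Proof of Theorem 2

**Lemma A.3.** *For fixed $x\in\mathcal X$ and $y$, the map $W\mapsto\operatorname{SG}^{\sigma,R}_W(x,y)$ has norm at most $M'/2$ and is $L'$-Lipschitz on $\Omega$.*

*Proof.* Let $\delta=\|W-W'\|_F$, and mark quantities computed with $W'$ by a prime.

*Step 1: size.* The local Lipschitz constant of $\Pi_R$ at $Y$ is at most $\lambda$. Hence the map has norm at most $\Delta_{k,0}\mathbb E\lambda\le s\Delta_{k,0}$.

*Step 2: hidden layers.* We have $h_i-h_i'=(W_i-W_i')a_{i-1}+W_i'(a_{i-1}-a_{i-1}')$. By Lemma A.2 and the recursion for $\Delta_{i,1}$, induction gives
$$\|h_i(X)-h_i'(X)\|_{L^2}\le\Delta_{i,1}H\delta\qquad(1\le i\le k-1).\tag{4}$$

*Step 3: the first term of $L'$.* Replace $W_k$ by $W_k'$ first. The map is linear in $W_k$, so by Step 1 it moves by at most $s\Delta_{k-1,0}\delta$. This is at most $\Delta_{k-1,0}H\delta/\sigma$, because $H\ge s\sigma$.

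Next replace the other layers. The logit moves by at most $B_k\|h_{k-1}(X)-h'_{k-1}(X)\|$. By (3) and (4), the map moves by at most $B_k\Delta_{k-1,1}H\delta/\sigma$. The two changes sum to at most $\Delta_{k,1}H\delta/\sigma$.

*Step 4: the second term of $L'$.* Let $\rho<\infty$. The network's Jacobian is $W_kD_{k-1}W_{k-1}\cdots D_1W_1$. Replacing one factor at a time shows that the two Jacobians at $X$ differ by at most
$$\Delta_{k,1}\delta+\rho\Delta_{k,0}\sum_{i=1}^{k-1}\|h_i(X)-h_i'(X)\|.$$
The chain rule through $\Pi_R$ multiplies this by at most $\lambda$. Take expectations and use Cauchy–Schwarz, $\mathbb E\lambda^2\le s^2$ and (4). ∎

The next lemma is the bound of Hardt et al. (2016), adapted to saliency maps as in Ye and Farnia. We include a short pathwise proof.

**Lemma A.4.** *Suppose Assumption 1 holds and, for all $x,y$, the map $W\mapsto\operatorname{Sal}_W(x,y)$ has norm at most $M'/2$ and is $L'$-Lipschitz. Then $\epsilon_{\rm stability}(\operatorname{Sal})$ is at most the right side of (1).*

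*Proof.* Run SGD on $S$ and $S'$ with the same randomness. Let $\delta_t$ be the distance between the iterates, and let $\xi_t$ indicate that step $t$ draws the replaced index. Projection is nonexpansive, so $\delta_t\le(1+q/t)\delta_{t-1}+2cL\xi_t/t$. Since $\prod_{j=t+1}^T(1+q/j)\le(T/t)^q$,
$$\delta_T\le2cLT^q\sum_{t\le T}\xi_t\,t^{-1-q}.$$
The two values of $\ell'$ differ by at most $\min\{M',L'\delta_T\}$. Put $t_*=(2cLL'T^q/M')^\gamma$. By subadditivity of $\min\{1,\cdot\}$ and $\mathbb E\xi_t=1/n$,
$$\mathbb E\min\{M',L'\delta_T\}\le\frac{M'}n\sum_{t\le T}\min\{1,(t_*/t)^{1+q}\}.$$
The sum is at most $T$. It is also at most $\int_0^\infty\min\{1,(t_*/t)^{1+q}\}\,dt=(1+1/q)t_*$. ∎

Lemmas A.3 and A.4 prove (1). Part (a) follows from $H\le R=C$. For part (b),
$$\frac{L'}{M'}\lesssim\min\Big\{\frac H{s\sigma},\,1+\rho H\Big\}\le1+\frac{\tau H}{s\sigma}\le1+\tau\Big(\frac C\sigma+2+\sqrt m\,\theta(s\sigma)\Big)\lesssim K.$$
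For Simple-Grad, Steps 1, 2 and 4 apply with $X=x$, $\lambda=s=1$ and $H=C$. ∎

### A.3 Proof of Theorem 3

In this subsection, hidden constants depend only on $k$ and $q$.

**The activation.** Let $\psi(t)=\int_0^{\max\{t,0\}}\min\{1,\rho r\}\,dr$ and $\phi(t)=\frac12(t-\psi(-t))$. Then
$$\phi'(t)=\tfrac12\big(1+\psi'(-t)\big)\in[\tfrac12,1],$$
where derivatives are taken almost everywhere if $\rho=\infty$. So $\phi$ is increasing and concave, and has curvature at most $\rho$. For $t>0$,
$$\phi(t)=\frac t2,\qquad\phi(t)+\phi(-t)=-\frac{\psi(t)}2,\qquad\psi(t)\ge\frac t2\min\{1,\rho t\}.\tag{5}$$

**The network.** There are two logits and one trainable parameter $w\in[0,1/2]$. The last layer is $W_k=\operatorname{diag}(w,1)$.

For $k=2$, let $W_1$ have rows $we_1+e_3$ and $e_1-we_2$. With $N(u)=u_2$, the logits are
$$f_w(u)=\big(w\,\phi(wu_1+u_3),\ \ \phi(u_1-wN(u))\big).$$

For $k\ge3$, let $W_1$ stack $I_m$ and $-I_m$, so that the first layer computes all $\phi(\pm u_j)$. Define
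$$N(u)=\frac14\psi(|u_2|)+\frac1{4\sqrt{m-2}}\sum_{j\ge3}\psi(|u_j|)\ \ge0.$$
By (5), $-N(u)=\langle\nu,a_1(u)\rangle$ for a unit vector $\nu$. This vector has weight $1/2$ on $\phi(\pm u_2)$ and weight $1/(2\sqrt{m-2})$ on $\phi(\pm u_j)$ for $j\ge3$. Let $W_2$ compute the two values $w\phi(u_1)+\phi(u_3)$ and $\phi(u_1)-wN(u)$, and let $W_3,\dots,W_{k-1}$ equal $I_2$. With $\Phi$ the $(k-2)$-fold composition of $\phi$,
$$f_w(u)=\big(w\,\Phi(w\phi(u_1)+\phi(u_3)),\ \ \Phi(\phi(u_1)-wN(u))\big).$$

In both cases all spectral norms are at most 2. The weights form a segment $\Omega$ on which $\|W(w)-W(w')\|_F=\sqrt3\,|w-w'|$.

**The training problem.** Let $\mathcal X=\{0,e_1,e_3,Ce_2\}$, $y\in\{1,2\}$ and $\ell(w,x,y)=(-1)^yf_w(x)_1$. Put $b=2^{1-k}$. The first logit equals $bw^2$ at $e_1$, equals $bw$ at $e_3$, and vanishes at the other two inputs. So Assumption 1 holds with $L=b/\sqrt3$ and $\beta=2b/3$. Set $c=q/\beta$ and initialize at $w=0$.

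Before projection, a step changes $w$ by $-\frac{\alpha_t}3\partial_w\ell$. The updates are therefore
$$w\mapsto\min\Big\{\frac12,\Big(1+\frac qt\Big)w\Big\}\ \text{ on }(e_1,1),\qquad w\mapsto\min\Big\{\frac12,\ w+\frac q{2t}\Big\}\ \text{ on }(e_3,1).$$
Because $w\le1/2$, the second update is at least as large as the first.

Let $\mathcal D$ be the point mass at $(e_1,1)$. Let $S'$ consist of $n$ copies of this sample, and let $S$ replace one copy by $(e_3,1)$. Training on $S'$ stays at $w=0$. Hence $\overline{\operatorname{Sal}}=\operatorname{Sal}_0$ for any saliency map, and for either label $y$,
$$\epsilon_{\rm stability}(\operatorname{Sal})\ge\mathbb E\big\|\operatorname{Sal}_{w_T}(Ce_2,y)-\operatorname{Sal}_0(Ce_2,y)\big\|,\tag{6}$$
where $w_T$ is the output on $S$.

**Lemma A.5.** *Let $\kappa\ge1$ and $a=q2^{-1-q}e^{-q^2/2}$, so that $a\le1/2$. With probability at least $\operatorname{Rate}(\kappa)/4$, the replaced index is first drawn at a time $t\le T$ satisfying*
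$$\frac q{2t}\prod_{j=t+1}^T\Big(1+\frac qj\Big)\ge\frac a\kappa.$$

*Proof.* Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$, the product is at least $e^{-q^2/2}(T/2t)^q$. So the inequality holds whenever $t\le t_1:=\lfloor\min\{T,\kappa^\gamma T^{1-\gamma}\}\rfloor$. The index is drawn by time $t_1$ with probability
$$1-(1-1/n)^{t_1}\ge\tfrac12\min\{1,t_1/n\}\ge\operatorname{Rate}(\kappa)/4.\qquad∎$$

On this event, the update rules give $w_T\ge a/\kappa$. Taking $\kappa=K$, Theorem 3 follows from (6) and the next lemma.

**Lemma A.6.** *Let $y=1$ if $K\le3$, and $y=2$ otherwise. For all $w\in[a/K,1/2]$,*
$$\big\|\operatorname{SG}^{\sigma,R}_w(Ce_2,y)-\operatorname{SG}^{\sigma,R}_0(Ce_2,y)\big\|\gtrsim s.$$

*Proof.* Take $x=Ce_2$ and $\eta=s\sigma$. Changing the sign of $z_1$ changes the sign of $X_1$ and leaves the other coordinates $X_{-1}$ fixed. By (3), the first coordinate of the difference of the maps is therefore
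$$\frac{\mathbb E\big[|z_1|\,I\big]}{2\sigma^2},\qquad\text{where}\quad I=\int_{-|X_1|}^{|X_1|}\partial_1(f_w-f_0)(t,X_{-1})_y\,dt.\tag{7}$$

Let $\mathcal E$ be the event that all of the following hold:

- $\sigma\le|z_1|\le2\sigma$ and $0\le z_2\le\sigma$;
- $\sum_{j\ge3}z_j^2\le4(m-2)\sigma^2$;
- at least half of the indices $j\ge3$ satisfy $|z_j|\ge\sigma/4$.

By Markov's inequality, the second condition fails with probability at most $1/4$. Since $\mathbb P(|z_j|<\sigma/4)\le1/5$, the third fails with probability at most $2/5$. The first is independent of both, so $\mathbb P(\mathcal E)$ is at least a positive universal constant.

On $\mathcal E$ we have $\|Y\|\le C+3\sigma\sqrt{m-2}\le4R/s$, so $\lambda\ge s/4$. Hence $|X_1|\ge\eta/4$, $X_2\ge sC/4$, and $|X_j|\ge\eta/16$ for at least half of the indices $j\ge3$.

*The case $K\le3$.* Here $y=1$, and the integrand in (7) is at least $bw^2\gtrsim1$. So $I\ge0$ always, and $I\gtrsim\eta$ on $\mathcal E$. Thus (7) is $\gtrsim\eta/\sigma=s$.

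*The case $K>3$.* We first show that $N(X)\gtrsim K\eta/\tau$ on $\mathcal E$. One of the two nonconstant terms of $K$ is at least $K/3>1$.

- Suppose $\tau C/\sigma\ge K/3$. Then $\rho sC>1$. By (5), or directly if $k=2$, we get $N(X)\gtrsim sC=(\tau C/\sigma)\,\eta/\tau$.
- Otherwise $k\ge3$ and $\tau^2\sqrt m\ge K/3$. By (5), $N(X)\ge\frac18\sqrt{m-2}\,\psi(\eta/16)\gtrsim(\tau^2\sqrt m)\,\eta/\tau$.

Put $p=wN(X)$. On $\mathcal E$ we obtain $p\gtrsim\eta/\tau=\max\{\eta,1/\rho\}$.

Since $N$ does not depend on the first coordinate, the integrand in (7) equals
$$\phi'(t-p)-\phi'(t)\quad(k=2),\qquad\phi'(t)\big[\Phi'(\phi(t)-p)-\Phi'(\phi(t))\big]\quad(k\ge3).$$
For $p\ge0$ it is nonnegative, by concavity. Also $\Phi'(r)\ge2^{2-k}(1+\psi'(-r))$, with equality for $r>0$. Hence, at either depth, the integrand is at least $b\,\psi'(p/2)$ for $0<t<p/2$. On $\mathcal E$ this gives
$$I\ge b\min\{|X_1|,p/2\}\min\{1,\rho p/2\}\gtrsim\eta.$$
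If $k\ge3$, then $p\ge0$ always, and (7) is $\gtrsim s$.

If $k=2$, we must also control negative $p$. Fix $r=|X_1|$ and regard $I$ as a function $I(p)$. Let $\Theta$ be uniform on $[0,1/\rho]$, with $\Theta=0$ if $\rho=\infty$. Then $\phi'(t)=\frac12+\frac12\mathbb P(\Theta<-t)$ almost everywhere, so
$$I(p)=\tfrac12\mathbb E_\Theta\big[\operatorname{clip}(r-\Theta+p)-\operatorname{clip}(r-\Theta)\big],$$
where clip is the projection onto $[0,2r]$. The point $r-\Theta$ is at most the midpoint of this interval, so $I(p)\ge|I(-p)|$ for $p\ge0$.

Changing the sign of $Y_2$ preserves $z_1$ and $r$ and changes the sign of $p$. The density of $Y_2$ at $-u$ is $e^{-2Cu/\sigma^2}$ times its density at $u$. Pairing these points gives
$$\mathbb E[|z_1|I]\ge\mathbb E\big[|z_1|\,I\,(1-e^{-2CY_2/\sigma^2})\mathbf 1_{\{Y_2>0\}}\big].$$
Since $K>3$, we have $C>\sigma$, and $Y_2\ge C$ on $\mathcal E$. The right side is therefore at least $(1-e^{-2})\,\mathbb E[|z_1|I\mathbf 1_{\mathcal E}]\gtrsim\sigma\eta$, and again (7) is $\gtrsim s$. ∎

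### A.4 Proof of Proposition 4

Take the identity activation and one hidden unit, so that $f(u)=\langle w,u\rangle(v,\tilde v)$ with $w\in\mathbb R^m$ and $(v,\tilde v)\in\mathbb R^2$ in their unit balls. The loss $-f(x)_y$ has gradient norm at most $\sqrt2$ and Hessian norm at most 1.

Initialize at $w=e_2/2$ and $v=\tilde v=0$. Let $\mathcal D$ and $S'$ be as in Appendix A.3, and let $S$ replace one sample by $(e_2,1)$. Training on $S'$ never moves.

On $S$, we always have $\tilde v=0$. A step on $(e_j,1)$ sends $(v,w_j)$ to $(v+\alpha w_j,\ w_j+\alpha v)$ with $\alpha=q/t$, and then projects. Thus all coordinates stay nonnegative, $v$ is nondecreasing, and $\|w\|\ge1/2$.

Suppose the final value satisfies $v_T<1/(4+2q)$. We claim that throughout training
$$w_1\le(1+q)v,\qquad\tfrac12\le w_2\le\tfrac12+v.$$
For a step on $e_1$, the quantity $(1+q)(v+\alpha w_1)-(w_1+\alpha v)$ is affine in $w_1$. It is nonnegative at $w_1=0$ and at $w_1=(1+q)v$, so the first inequality is preserved. For a step on $e_2$, the increment $\alpha v$ of $w_2$ is at most the increment $\alpha w_2$ of $v$, so the second is preserved. The inequalities give $\|w\|\le\frac12+(2+q)v<1$, so projection is never active. This proves the claim.

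It follows that $v+w_1<1/2$ throughout. This sum equals $q/(2t)$ after the first draw of the replaced sample at time $t$. Each later step $j$ multiplies it by at least $1+q/j$. On the event of Lemma A.5 with $\kappa=1$, we therefore have either $v_T\ge1/(4+2q)$ or $(2+q)v_T\ge a$.

By (3) and rotation invariance, the saliency map at $(x,y)=(0,1)$ equals $\mu vw$, where
$$\mu=\mathbb E[\lambda z_1^2]/\sigma^2\ge\mathbb P(\mathcal E)\,s/4.$$
The reference map is zero. So with probability at least $\operatorname{Rate}(1)/4$, the map trained on $S$ is at distance $\gtrsim s$ from it. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Let $F=(f_W)_y$. We telescope in the order that keeps the backpropagated vector deterministic:
$$\nabla F(Y)-\nabla F(x)=\sum_{i=1}^{k-1}W_1^\top D_1(Y)\cdots D_{i-1}(Y)W_i^\top\,\big[D_i(Y)-D_i(x)\big]\,g_i,$$
where $g_i=W_{i+1}^\top D_{i+1}(x)\cdots D_{k-1}(x)W_k^\top e_y$. The product before the bracket has norm at most $\Delta_{i,0}$, and $\|g_i\|\le\Delta_{k,0}/\Delta_{i,0}$. Since $g_i$ does not depend on $z$,
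$$\big\|[D_i(Y)-D_i(x)]g_i\big\|_{L^2}\le\rho\,\|g_i\|\max_l\|h_{i,l}(Y)-h_{i,l}(x)\|_{L^2}.\tag{8}$$
By Lipschitz continuity, the maximum is at most $\Delta_{i,0}\sigma\sqrt m$. By Lemma A.1, applied to $a_{i-1}$ with $V$ a row of $W_i$, it is also at most $\Delta_{i,0}\sigma(1+\sqrt m\,\theta(\sigma))$. Summing over $i$ proves (2). Together with the trivial bound $2\Delta_{k,0}$, this gives the stated order.

**Lower bound.** Use the network of Appendix A.3 with the training set $S'$, which leaves both $w=0$ and $w=1/2$ fixed. Take $x=0$ and $y=2$, and note that here $\tau=\min\{1,\rho\sigma\}$.

For $k=2$, initialize at $w=0$. The first coordinate of the error is $\frac12\mathbb E\psi'(-z_1)\gtrsim\tau$.

For $k\ge3$, initialize at $w=1/2$. Then $\partial_1F(0)=b$, and the formulas for $\phi'$ and $\Phi'$ in Appendix A.3 give
$$\partial_1F(z)-\partial_1F(0)\ge b\big[\psi'(-z_1)+\psi'\big(N(z)/2-\phi(z_1)\big)\big]\ge0.$$
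The event $\mathcal E\cap\{z_1<0\}$ has constant probability. On it, $\psi'(-z_1)\ge\tau$, $\phi(z_1)<0$ and $N(z)\gtrsim\sqrt m\,\sigma\tau$. So the expectation is $\gtrsim\tau+\min\{1,\tau^2\sqrt m\}$, which is at least $\min\{1,\rho\sigma+\rho^2\sigma^2\sqrt m\}$. ∎

### A.6 Proof of Corollary 6

Let $8\epsilon_0$ be the constant in Lemma A.6. Take $R=\infty$, and choose $\sigma\le1/\rho$ so small that (2) is at most $\epsilon_0$. Then $K\ge1+\rho C$, and $\operatorname{Sal}$ is uniformly within $2\epsilon_0$ of $\operatorname{SG}^{\sigma,\infty}$. By Lemma A.6, there is a label $y$ such that
$$\|\operatorname{Sal}_w(Ce_2,y)-\operatorname{Sal}_0(Ce_2,y)\|\ge4\epsilon_0\qquad\text{whenever }w\ge a/(1+\rho C).$$
Now apply (6) and Lemma A.5 with $\kappa=1+\rho C$. ∎

### A.7 Proof of Theorem 7

The centering terms do not depend on $z$. So $\tilde a_i$ is $\Delta_{i,0}$-Lipschitz in $z$ and has mean $a_i(x)$. The Poincaré inequality gives
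$$\|V\tilde a_i\|_{L^2}\le\|V\|_F\Delta_{i,0}(C+\sigma).$$

Take $W,W'\in\Omega$ at distance $\delta$, and put $r_i=\|\tilde h_i-\tilde h_i'\|_{L^2}$ and $r_0=0$. Step 2 of Lemma A.3 without noise gives $\|a_i(x)-a_i'(x)\|\le\Delta_{i,1}C\delta$. Subtracting a mean does not increase an $L^2$ norm, so
$$r_i\le\Delta_{i-1,0}(C+\sigma)\delta+B_i\big(r_{i-1}+\Delta_{i-1,1}C\delta\big)\le B_ir_{i-1}+\Delta_{i,1}(C+\sigma)\delta.$$
Hence $r_i\le i\Delta_{i,1}(C+\sigma)\delta$, which gives (4) with $H=k(C+\sigma)$.

Up to a term constant in $z$, the logits are $W_k\phi(\tilde h_{k-1})$, where $\tilde h_{k-1}$ does not depend on $W_k$. For $\rho<\infty$, their Jacobian has the same product form as before, with $D_i=\operatorname{diag}\phi'(\tilde h_i)$. Since $H\ge\sigma$, Steps 1, 3 and 4 of Lemma A.3 apply with $\lambda=s=1$. Lemma A.4 then gives (1), and
$$L'/M'\lesssim1+(C+\sigma)\min\{\rho,1/\sigma\}\le2+C\min\{\rho,1/\sigma\}.$$

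For fidelity, each coordinate $\tilde h_{i,l}$ has mean $h_{i,l}(x)$ and variance at most $\Delta_{i,0}^2\sigma^2$. The telescoping argument of Appendix A.5 applies with $\tilde h_i$ in place of $h_i(Y)$, and the maximum in (8) is now at most $\Delta_{i,0}\sigma$. Summing over $i$ gives $\rho\Lambda\sigma$. ∎
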